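# ZWART–POWELL TYPE HISTOGRAMS WITHOUT A LATTICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zwart–Powell histogram has saturation constant 1/6. We ask how small this constant can be for positive histograms with one bin per unit volume, when the bins need not be lattice translates. In the plane, for arbitrary nodes and bins with a common covariance matrix, the minimum is $37\sqrt3/432$. In every dimension $d\ge3$, bins of different sizes give a constant strictly below the infimum over lattice histograms with one pair of generators. The unrestricted infimum and the lattice infimum both tend to $1/(2\pi e)$ as $d\to\infty$.

2020 *Mathematics Subject Classification*: 41A36, 41A40, 52C15, 62G07.

*Key words and phrases*: histogram, positive operator, saturation, asymptotic constant, Delaunay triangulation.

## 1. Histograms

Dziedziul and Paluszek [2] single out the Zwart–Powell (ZP) histogram because its bias, divided by $h^2$, converges in the norm of $L^2$. The limit is $\frac16\Delta f$, and their estimator of derivatives rests on this convergence. They remark that $\mathbb Z^2$ may be replaced by another lattice. We study how far the constant $1/6$ can be lowered, for a given number of bins, if the lattice is given up altogether. Only the bias is compared; the variance is not optimized.

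Section 2 contains two asymptotic formulas. In Section 3 we prove a sharp lower bound for arbitrary sets of nodes in the plane and apply it to bins with a common covariance matrix. In Section 4 we show that for $d\ge3$ unequal bins improve on all lattice histograms with one pair of generators. Section 5 gives the limit in high dimensions.

Consider a countable family of pairs $(F_\alpha,G_\alpha)$ of bounded nonnegative measurable functions on $\mathbb R^d$, with $\int F_\alpha=1$. We call $F_\alpha$ a *bin*. Its *node*, covariance and mass are
$$\xi_\alpha=\int yF_\alpha(y)\,dy,\qquad C_\alpha=\int(y-\xi_\alpha)(y-\xi_\alpha)^TF_\alpha(y)\,dy,\qquad m_\alpha=\int G_\alpha .$$
The family is a *scheme* if the following conditions hold.

- For some $R$, both $F_\alpha$ and $G_\alpha$ vanish outside the ball of radius $R$ about $\xi_\alpha$, for every $\alpha$.
- Each cube $\Omega_r=[-r,r]^d$ contains $\xi_\alpha$ for finitely many $\alpha$, and
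$$\delta:=\liminf_{r\to\infty}\frac{\#\{\alpha:\xi_\alpha\in\Omega_r\}}{|\Omega_r|}<\infty .$$
- Almost everywhere,
$$\sum_\alpha G_\alpha=1,\qquad \sum_\alpha m_\alpha F_\alpha=1. \tag{1}$$

Put $K(x,y)=\sum_\alpha F_\alpha(y)G_\alpha(x)$. For a sample $X_1,\dots,X_n$ from a density $f$, the histogram and its mean are
$$f_{h,n}(x)=\frac1{nh^d}\sum_{k=1}^nK(x/h,X_k/h),\qquad Q_hf(x)=\int K(x/h,y)f(hy)\,dy .$$
By (1), $Q_h$ preserves constants and maps densities to densities.

A scheme is *centred* if $\sum_\alpha G_\alpha(x)\xi_\alpha=x$ a.e. Define
$$V(x)=\sum_\alpha G_\alpha(x)(\xi_\alpha-x)(\xi_\alpha-x)^T,$$
$$M(x)=\int K(x,y)(y-x)(y-x)^T\,dy=V(x)+\sum_\alpha G_\alpha(x)C_\alpha. \tag{2}$$
A centred scheme is of *ZP type with constant* $c$ if $M(x)=2cI$ a.e. Its *normalized constant*
$$\gamma=c\,\delta^{2/d}$$
is unchanged by dilations.

A *lattice scheme* consists of the translates of one pair $(F,G)$ by a lattice $L$, as in [2]. After translating both functions we may assume that its nodes are the points of $L$. Let $\gamma_d$ be the infimum of $\gamma$ over all schemes of ZP type in $\mathbb R^d$, and let $\gamma_d^{\rm lat}$ be the infimum over the lattice schemes among them. Unlike [2], we do not require the functions to be piecewise polynomial.

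EXAMPLE 1. The ZP histogram has $\gamma=1/6$; see [2, (19)].

EXAMPLE 2. Let $L=A\mathbb Z^d$. Let $S_1(x)$ and $S_2(x)$ be the tensor products of the centred linear and quadratic B-splines, evaluated at $t=A^{-1}x$. The weights $S_j(x-\alpha)$, $\alpha\in L$, have sum one and mean $x$. Their covariance matrices are
$$A\,\mathrm{diag}\big(\{t_i\}(1-\{t_i\})\big)A^T\quad(j=1),\qquad \tfrac14AA^T\quad(j=2), \tag{3}$$
where $\{t_i\}$ is the fractional part. Taking $A=I$, $G=S_2$ and $F$ uniform on the centred unit cube gives $\gamma_d^{\rm lat}\le1/6$ for every $d$.

REMARKS. The weights $G_\alpha(x)$ describe a random rounding of $x$ to a node. Unbiased rounding with constant covariance is studied in the theory of nonsubtractive dither, where the least variance on $\mathbb Z$ is $1/4$ [8]. The lattice dithers of Kirac and Vaidyanathan [6] include the choice $G=F*F*F$, with $F$ uniform on a Voronoi cell of volume one. This gives $\gamma=5\sqrt3/54\approx0.1604$ on the hexagonal lattice. With the lattices of Zamir and Feder [10] it gives $\gamma\to1/(\pi e)$ as $d\to\infty$, twice the limit in Theorem 5.1.

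For arbitrary nodes, the closest earlier bounds known to us are Kershner's covering theorem [5] and the quantization bounds of Fejes Tóth [4] and Zador [9].

## 2. Asymptotic formulas for the bias

The moment conditions above express the saturation property used in [2, Section 3]. The proof is standard.

PROPOSITION 2.1. *For a scheme of ZP type with constant $c$ and $f\in W_2^2$,*
$$h^{-2}(Q_hf-f)\to c\,\Delta f\quad\text{in }L^2\text{ as }h\to0. \tag{4}$$
*Conversely, a periodic scheme satisfying (4) for all $f\in C_c^\infty$ is of ZP type with constant $c$.*

*Proof.* For $f\in C_c^\infty$, (4) follows from Taylor's formula. By (1) and Schur's test, $Q_h$ is a contraction of $L^2$. It is also local and preserves affine functions, so the Bramble–Hilbert lemma gives $\|Q_hf-f\|_2=O(h^2)\|f\|_{W_2^2}$. Hence (4) extends by density.

For the converse, take $f$ affine, and then quadratic, on a ball. Inside the ball the error is expressed by the first two moments of $K(x/h,\cdot)$ about $x/h$. These are periodic functions of $x/h$, so norm convergence forces them to equal $0$ and $2cI$ a.e. ∎

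The histogram has $\delta h^{-d}$ bins per unit volume. Its integrated squared bias is therefore
$$(\delta h^{-d})^{-4/d}\Big(\gamma^2\int(\Delta f)^2+o(1)\Big).$$

Let $\mathcal A_r=\{\alpha:\xi_\alpha\in\Omega_{r+R}\}$ and $N_r=\#\mathcal A_r$, and put
$$D_r=\int_{\Omega_r}\min_{\alpha\in\mathcal A_r}|x-\xi_\alpha|^2\,dx .$$
Limits in $r$ will be taken along a sequence with $N_r/|\Omega_r|\to\delta$.

LEMMA 2.1. *For a scheme of ZP type with constant $c$,*
$$2cd\,|\Omega_{r+2R}|\ge\int_{\Omega_r}\operatorname{tr}V+D_r\ge2D_r. \tag{5}$$

*Proof.* Integrate the trace of (2) over $\Omega_{r+2R}$. This cube contains the support of $G_\alpha$ for $\alpha\in\mathcal A_r$, so
$$2cd\,|\Omega_{r+2R}|\ge\int_{\Omega_r}\operatorname{tr}V+\sum_{\alpha\in\mathcal A_r}m_\alpha\operatorname{tr}C_\alpha .$$
On $\Omega_r$ only indices in $\mathcal A_r$ contribute to (1). The two identities in (1) show that each term on the right is at least $D_r$. ∎

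## 3. Choice of nodes: the plane

The next theorem assumes neither periodicity nor centring, and only an upper bound on the second moments. Inequalities between symmetric matrices are in the sense of quadratic forms.

THEOREM 3.1. *Let $X\subset\mathbb R^2$ be locally finite and let $\sigma>0$. Suppose that for almost every $x$ there is a random point $\xi$ of $X$ with*
$$E(\xi-x)(\xi-x)^T\le\sigma^2I. \tag{6}$$
*Then for every bounded measurable set $\Omega$,*
$$\#\{\xi\in X:\operatorname{dist}(\xi,\Omega)\le9\sigma\}\ge\frac{\sqrt3}{8\sigma^2}\,|\Omega|. \tag{7}$$
*If $X$ is periodic and has density exactly $\sqrt3/(8\sigma^2)$, then it is a translate of a regular hexagonal lattice.*

Example 3 below shows that the constant $\sqrt3/8\approx0.2165$ is sharp. Taking the trace in (6) and applying Kershner's theorem gives only $1/(3\sqrt3)\approx0.1925$.

For a lattice the sharp density bound is easy. The empty strips between its rows have width at most $2\sigma$, and Lagrange's bound applies to the dual lattice. A general set need not have empty strips, so we use ellipses contained in the union of two Delaunay discs. Empty ellipsoids of lattices are studied in [3], and estimating density through a triangulation is classical [4].

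LEMMA 3.1. *Assume (6) with $\sigma=1$. If an open ellipse with semiaxes $a,b$ contains no point of $X$, then $a^{-2}+b^{-2}\ge1$.*

*Proof.* Write the ellipse as $|P^{1/2}(y-x_0)|<1$ with $P$ positive definite. For almost every $x$ near $x_0$,
$$a^{-2}+b^{-2}=\operatorname{tr}P\ge E|P^{1/2}(\xi-x)|^2\ge\big(1-|P^{1/2}(x-x_0)|\big)^2 .$$
Let $x\to x_0$. ∎

In particular, for $\sigma=1$ every empty disc has radius at most $\sqrt2$. Thus $X$ has a Delaunay triangulation: a locally finite edge-to-edge triangulation of the plane, with vertices in $X$, whose open circumdiscs are empty. Delaunay cells with more than three vertices are cut by diagonals.

Every side has squared length at most $8$. If $z$ is the squared length of the longest side of a triangle $T$, then
$$|T|\le\frac{\sqrt3}4\min(z,6). \tag{8}$$
Indeed, the smallest angle is at most $\pi/3$, and a triangle in a disc of radius $\sqrt2$ has area at most $3\sqrt3/2$.

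LEMMA 3.2. *Assume (6) with $\sigma=1$. If two Delaunay triangles $T,T'$ share a side of squared length $z>4$, then*
$$|T|+|T'|\le\Phi(z):=\frac z{\sqrt{z-4}} .$$

*Proof.* Let the common side join $(\pm l,0)$, so $z=4l^2$, and let $T$ lie above it. Let $(0,u)$ be the highest point of the circumcircle of $T$, and $(0,-v)$ the lowest point of that of $T'$. The two open circumdiscs are $\{q_+<0\}$ and $\{q_-<0\}$, where
$$q_+=x_1^2+(x_2-u)(x_2+l^2/u),\qquad q_-=x_1^2+(x_2-l^2/v)(x_2+v).$$
We have $v\ge l^2/u$, since otherwise the third vertex of $T'$ would lie in the first disc. Hence $\tau:=l^2/(uv)\le1$. Put
$$q=x_1^2+\tau(x_2-u)(x_2+v).$$
Then
$$q-q_+=(1-\tau)\,x_2(u-x_2),\qquad q-q_-=-(1-\tau)\,x_2(v+x_2).$$
The first difference is nonnegative for $0\le x_2\le u$, and the second for $-v\le x_2\le0$. So the ellipse $\{q<0\}$ lies in the union of the two discs and is empty.

Its semiaxes are $a=(u+v)/2$ and $b=a\sqrt\tau$, and $b\ge l$ because $a^2\ge uv$. Lemma 3.1 gives $a^{-2}\ge1-l^{-2}$. The heights of $T$ and $T'$ over the common side are at most $u$ and $v$, so
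$$|T|+|T'|\le2la\le\frac{2l^2}{\sqrt{l^2-1}}=\Phi(z).\qquad∎$$

*Proof of Theorem 3.1.* By scaling, let $\sigma=1$. Put $a_0=4/\sqrt3$, the area of an equilateral triangle with squared side $16/3$. We divide the triangles into groups of mean area at most $a_0$.

Call a side *long* if its squared length exceeds $16/3$, and a triangle *large* if its area exceeds $a_0$. We have
$$\Phi'(z)=\frac{z-8}{2(z-4)^{3/2}},\qquad \Phi''(z)=\frac{16-z}{4(z-4)^{5/2}},\qquad\Phi(16/3)=2a_0 .$$
Thus $\Phi$ is strictly decreasing and convex on $(4,8]$. By Lemma 3.2,
$$|T|+|T'|<2a_0\quad\text{if $T$ and $T'$ share a long side.} \tag{9}$$

By (8), a longest side of a large triangle is long. Attach each large triangle to its neighbour across one of its longest sides. By (9), this neighbour is not large.

A triangle with three long sides is acute, since its squared sides lie in $(16/3,8]$. Its largest angle is then in $[\pi/3,\pi/2)$, so its area exceeds $\frac12\cdot\frac{16}3\cdot\frac{\sqrt3}2=a_0$. Consequently, at most two large triangles are attached to any triangle.

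A *group* is a triangle $T$ that is not large, together with the triangles attached to it. The groups partition the triangulation. A group of one triangle has area at most $a_0$, and by (9) a group of two has area less than $2a_0$.

Suppose that $T_1,T_2$ are attached to $T$ across sides with squared lengths $z_1\ge z_2>16/3$. Apply Lemma 3.2 to $T,T_1$, and (8) to $T_2$:
$$|T|+|T_1|+|T_2|\le\Psi(z_1),\qquad \Psi(z):=\Phi(z)+\frac{\sqrt3}4\min(z,6).$$
The function $\Psi$ is convex on $[16/3,6]$ and decreasing on $[6,8]$. Moreover,
$$\Psi(16/3)=4\sqrt3=3a_0,\qquad \Psi(6)=3\sqrt2+\tfrac32\sqrt3<4\sqrt3 .$$
So a group of three has area less than $3a_0$.

Now take all groups meeting $\Omega$, and let them contain $k$ triangles in total. They cover $\Omega$, so $|\Omega|\le ka_0$. All their vertices lie within $6\sqrt2<9$ of $\Omega$. The angles of these triangles add up to $k\pi$, and each vertex receives at most $2\pi$. There are therefore at least $k/2\ge\sqrt3\,|\Omega|/8$ vertices. This proves (7).

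If $X$ is periodic, choose the triangulation and the attachments periodically. There are two triangles per vertex, so density $\sqrt3/8$ means that the mean area is $a_0$. Then every group is a single triangle of area $a_0$. By (9) no side is long, so equality holds in (8) with $z=16/3$. Hence every triangle is equilateral. ∎

EXAMPLE 3. Let $n_1,n_2,n_3$ be unit vectors with sum zero, and put $t_i(x)=\langle x,n_i\rangle/2$. Then $L=\{x:t_1,t_2,t_3\in\mathbb Z\}$ is a hexagonal lattice of density $\sqrt3/8$. We construct weights on $L$ with mean $x$ under which each $t_i$ has variance $1/4$. Their covariance matrix is then $I$.

The hexagons $\{x:\max_i|t_i(x-\alpha)|\le1/2\}$, $\alpha\in L$, and the medial triangles of the lattice triangles tile the plane. Below, $(i,j,k)$ runs over the cyclic permutations of $(1,2,3)$.

(a) Let $x$ lie in a medial triangle. Its barycentric coordinates $\lambda_i$ in the surrounding lattice triangle $v_1v_2v_3$ satisfy $b_i:=1/2-\lambda_i\in[0,1/2]$. Give the weight
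$$\tfrac12b_i^2\ \text{ to }v_j+v_k-v_i,\qquad \lambda_i-\tfrac12(b_j^2+b_k^2-b_i^2)\ \text{ to }v_i .$$
The weights add up to one, and they are nonnegative because $\lambda_i=b_j+b_k$. The $i$th barycentric coordinate $Z_i$ of the random point satisfies $EZ_i=\lambda_i$ and $EZ_i(Z_i-1)=b_i^2$. So its variance is $1/4$. The barycentric coordinates agree with the forms $t_i$ up to order, signs and constants.

(b) Let $x$ lie in the hexagon about $0$; the other hexagons are treated by translation. Write $t_i=t_i(x)$ and $s_k=1/8-t_it_j$. Then $s_k>0$, since $t_it_j\le t_k^2/4\le1/16$. Let $e_{ij}$ be the point of $L$ at which the $i$th form is $1$ and the $j$th is $-1$. Give the weight
$$\frac12\Big(s_k\pm\Big(\frac{t_i-t_j}3+\zeta\Big)\Big)\ \text{ to }\pm e_{ij},\qquad \frac58-\frac12\sum_it_i^2\ \text{ to }0 .$$
For every $\zeta$ the weights add up to one, and the $i$th form has mean $t_i$ and second moment $s_j+s_k=1/4+t_i^2$.

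The weight of $0$ is positive. The others are nonnegative when $\zeta$ lies in the three intervals with centres $(t_j-t_i)/3$ and half-lengths $s_k$. These intersect pairwise, because $|t_j|\le1/4+t_j^2$, so they have a common point. Let $\zeta$ be the midpoint of their intersection.

The resulting weight of $\alpha$ has the form $G(x-\alpha)$, where $G$ is nonnegative, piecewise quadratic and compactly supported. Let $F$ be the uniform density on the Voronoi hexagon of $L$, whose covariance is $\frac{10}{27}I$. The pair $(F,G)$ is of ZP type with $c=37/54$ and $\gamma=37\sqrt3/432$.

THEOREM 3.2. *Let a scheme of ZP type in the plane have arbitrary nodes, and let all its bins have the same covariance matrix. Then*
$$\gamma\ge\frac{37\sqrt3}{432}\approx0.1483,$$
*and this value is attained.*

*Proof.* By (2), $V$ is constant. Apply Theorem 3.1 to the image of the nodes under $(V+\varepsilon I)^{-1/2}$, and let $\varepsilon\to0$. This gives $\delta\sqrt{\det V}\ge\sqrt3/8$, and hence $\delta\operatorname{tr}V\ge\sqrt3/4$.

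The moment theorem of Fejes Tóth [4] states that the integral over a square $\Omega$ of the squared distance to any $N$ points is at least $5|\Omega|^2/(18\sqrt3\,N)$. Apply this to $D_r$ in (5) and let $r\to\infty$:
$$4c\delta\ge\frac{\sqrt3}4+\frac5{18\sqrt3}=\frac{37\sqrt3}{108}.$$
Example 3 gives equality. ∎

Thus, at one bin per unit area and in this class, the asymptotic constant $\theta_3$ of [2] can be multiplied by $1369/1728\approx0.792$ and by no smaller factor.

## 4. Choice of bins: dimension at least three

Here the bins may have different covariance matrices.

THEOREM 4.1. *For every $d\ge3$ there is a periodic scheme of ZP type whose normalized constant is less than $\gamma_d^{\rm lat}$. In particular, $\gamma_d<\gamma_d^{\rm lat}$.*

Near a node, a lattice scheme uses more variance than centring requires. We spend this surplus on a sparse family of wide bins. The wide bins take over part of the mass, which allows all the original bins to shrink.

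We first show that an upper bound on $M$ can be turned into an equality.

LEMMA 4.1. *Let a centred scheme be periodic with respect to a lattice $\Lambda$, and suppose that $M(x)\le sI$ a.e. Let $F'$ be a bounded compactly supported density with mean zero whose $\Lambda$-translates have constant sum. For every $c>s/2$ there are $p\in(0,1)$ and $G'$ such that the pairs*
$$(F_\alpha,(1-p)G_\alpha),\qquad \big(F'(\cdot-\lambda),\,pG'(\cdot-\lambda)\big),\quad\lambda\in\Lambda,$$
*form a scheme of ZP type with constant $c$.*

*Proof.* Write $\Lambda=A\mathbb Z^d$, let $S_2$ be as in Example 2, and let $C'$ be the covariance of $F'$. For small $p$, the bounded periodic matrix
$$T(x)=p^{-1}\big(2cI-(1-p)M(x)\big)-C'-\tfrac14AA^T$$
is positive definite a.e. With $e_1,\dots,e_d$ the standard basis, put
$$G'(x)=\frac1{2d}\sum_{i=1}^d\sum_\pm S_2\big(x\pm\sqrt d\,T(x)^{1/2}e_i\big).$$
Since $T$ is periodic, (3) shows that the weights $G'(x-\lambda)$ have sum one, mean $x$ and covariance $T(x)+AA^T/4$. In particular, $\int G'=|\det A|$. The translates of $F'$ add up to $1/|\det A|$, so (1) holds for the new family. Its matrix (2) is
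$$(1-p)M+p\big(T+\tfrac14AA^T+C'\big)=2cI.\qquad∎$$

We also use a standard fact. A lattice with covering radius $\varrho$ has successive minima at most $2\varrho$, and hence a basis of vectors of length at most $2d\varrho$ (see [1]). The matrix of this basis satisfies
$$\tfrac14AA^T\le d^3\varrho^2I. \tag{10}$$

*Proof of Theorem 4.1.* Let $(F,G)$ be a lattice scheme of ZP type on a lattice $L$ of covolume one, with constant $c\le1/4$. We lower its normalized constant by an amount depending only on $d$. This suffices, because $\gamma_d^{\rm lat}\le1/6$. All auxiliary constants below depend only on $d$.

*Step 1: uniform bounds.* By (1), $F$ and $G$ are densities bounded by one. Their second moment matrices are $C$ and the constant matrix $V$, with $C+V=2cI\le I/2$. For $G$ this follows by integrating $V(x)$ over a fundamental cell. Since $\operatorname{dist}(x,L)^2\le\operatorname{tr}V$, (10) lets us write $L=A\mathbb Z^d$ with $\|A\|$ bounded.

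Let $D$ be the ball of radius $\sqrt{2d}$ about $0$, and let $\|P\|$ denote the Euclidean norm of the coefficients of a polynomial. There is $\kappa_0>0$ such that
$$\int_DP^2H\ge\kappa_0\|P\|^2\qquad(\deg P\le2,\ H=F\text{ or }G). \tag{11}$$
Indeed, $\int_DH\ge1/2$ by Markov's inequality. By compactness there is $t>0$ such that $\{y\in D:|P(y)|\le t\}$ has measure at most $1/4$ whenever $\|P\|=1$. Since $H\le1$, we may take $\kappa_0=t^2/4$.

For $H=G$ and linear $P$, (11) gives $V\ge\kappa_0I$. For $H=F$, it says that the Gram matrix on $D$ of the monomials of degree at most two has a uniformly bounded inverse. Hence there are a constant $\kappa\in(0,\kappa_0/2]$ and a function $\varphi=P1_D$ with
$$|\varphi|\le1,\qquad\int\varphi F=0,\qquad\int y\,\varphi F=0,\qquad\int yy^T\varphi F=\kappa I .$$

*Step 2: the bins.* Let $N$ be a large odd integer, and put $\varepsilon=\eta/N^2$, with $\eta\in(0,1)$ to be chosen. Define
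$$F_1=(1-\varepsilon\varphi)F,\qquad F_2=(1+(1-\varepsilon)\varphi)F .$$
These are densities with mean zero, and $(1-\varepsilon)F_1+\varepsilon F_2=F$. The covariance of $F_1$ is $C-\varepsilon\kappa I$. The wide bin is
$$F_3=N^{-d}\sum_{j\in\mathbb Z^d,\ \|j\|_\infty<N/2}F_2(\cdot-Aj).$$
It has mean zero and covariance $O(N^2)$.

*Step 3: the weights.* Choose a constant $r\in(0,1)$ with $rAA^T\le\kappa_0I/4$, and require $\eta\le r^d$. Put
$$E=A(\mathbb Z^d+[0,r]^d),\qquad w=\varepsilon r^{-d}1_E .$$
The function $w$ is $L$-periodic, takes values in $[0,1]$ and has mean value $\varepsilon$. With $S_1,S_2$ associated with $L$, define
$$G_1=1_{\mathbb R^d\setminus E}\,G+1_E(1-w)S_1,\qquad G_3(x)=w(x)S_2(x/N).$$

Take the translates of $(F_1,G_1)$ by $L$ and those of $(F_3,G_3)$ by $NL$. The two families of weights add up to $1-w$ and $w$, respectively, and each has zero first moment about $x$. Integrating these sums over fundamental cells gives $\int G_1=1-\varepsilon$ and $\int G_3=\varepsilon N^d$. So the second sum in (1) equals
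$$\sum_{\alpha\in L}\big((1-\varepsilon)F_1+\varepsilon F_2\big)(\cdot-\alpha)=1 .$$
We have obtained a centred $NL$-periodic scheme.

*Step 4: the second moments.* Outside $E$ the new scheme has
$$M=V+C-\varepsilon\kappa I=(2c-\varepsilon\kappa)I .$$
On $E$, (3) gives
$$M\le C+\big(\kappa_0/4+O(wN^2)\big)I=C+\big(\kappa_0/4+O(\eta r^{-d})\big)I .$$
Fix $\eta$ so small that the last bracket is at most $\kappa_0/2$. Since $C=2cI-V\le(2c-\kappa_0)I$ and $\varepsilon\kappa\le\kappa_0/2$, we get $M\le(2c-\varepsilon\kappa)I$ on $E$ as well.

Apply Lemma 4.1 with $\Lambda=NL$, with $F'$ uniform on a centred fundamental parallelepiped of $\Lambda$, and with constant $c-\varepsilon\kappa/4$. The resulting scheme is of ZP type and has $\delta=1+2N^{-d}$. Its normalized constant is at most
$$\Big(c-\frac{\kappa\eta}{4N^2}\Big)(1+2N^{-d})\le c-\frac{\kappa\eta}{4N^2}+\frac1{2N^d}. \tag{12}$$
Since $d\ge3$, we can fix $N$, depending only on $d$, so that this is at most $c-\kappa\eta/(8N^2)$. ∎

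REMARK. We have not estimated the size of the gain. For $d=2$ the last two terms of (12) have the same order, and the argument gives nothing. We do not know whether Theorem 3.2 holds without the assumption of a common covariance matrix.

## 5. The asymptotic constant in high dimensions

The advantage over lattices disappears in the limit.

THEOREM 5.1. *There is an absolute constant $B$ such that, for all sufficiently large $d$,*
$$1+\frac{\log d-B}d\le2\pi e\,\gamma_d<2\pi e\,\gamma_d^{\rm lat}\le1+\frac{B\log d}d .$$

We need the following theorem of Ordentlich, Regev and Weiss [7, Theorem 1.2]. Let $d>25$ and $\varepsilon,\beta\in(0,1)$. Let $\mathcal K\subset\mathbb R^d$ be a bounded convex set of volume at least $2^{66}(\varepsilon\beta)^{-6.5}d^3$. Then, with probability greater than $1-\beta$, a Haar-random lattice $L$ of covolume one satisfies
$$\sup_{x\in\mathbb R^d}\Big|\frac{\#(L\cap(\mathcal K+x))}{|\mathcal K|}-1\Big|<\varepsilon. \tag{13}$$

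*Proof of Theorem 5.1.* Let $\omega_d$ be the volume of the unit ball. By Stirling's formula,
$$g_d:=\frac{\omega_d^{-2/d}}{d+2}=\frac1{2\pi e}\Big(1+\frac{\log d+O(1)}d\Big).$$

For the lower bound we use Zador's comparison with balls [9]. The set of points within distance $t$ of $N_r$ given nodes has volume at most $N_r\omega_dt^d$. Integration in $t$ gives
$$D_r\ge d\,g_d\,|\Omega_r|\,(|\Omega_r|/N_r)^{2/d}.$$
By (5), $\gamma_d\ge g_d$. The middle inequality is Theorem 4.1.

For the upper bound, let $D$ be the ball about $0$ of volume $d^{200}$. Its radius $\rho$ satisfies
$$\sigma^2:=\frac{\rho^2}{d+2}=d^{400/d}g_d,$$
so $\rho^2\le d$ for large $d$. Put $k=d^{10}$. For each unit vector $v$ of the form $e_i$ or $(e_i+e_j)/\sqrt2$, $i<j$, divide $D$ by hyperplanes orthogonal to $v$ into $k$ convex slices of equal volume.

There are at most $d^2k$ slices in all, each of volume $d^{190}$. Apply (13) to each with $\varepsilon=1/k$ and $\beta=1/(2d^2k)$. The required volume is $O(d^{146})$. So for large $d$ one lattice $L$ satisfies (13) for all the slices.

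Fix $x$, and let $Y$ be uniform on $(L-x)\cap D$. Each slice has probability $(1+O(1/k))/k$. For each of the vectors $v$, the distribution function of $\langle Y,v\rangle$ is therefore uniformly within $O(1/k)$ of its counterpart for the uniform distribution on $D$. Its first two moments differ from $0$ and $\sigma^2$ by $O(\rho/k)$ and $O(\rho^2/k)$. By polarization, uniformly in $x$,
$$b(x):=EY=O(d^{-9}),\qquad EYY^T\le(\sigma^2+O(d^{-8}))I .$$

The function $b$ is $L$-periodic. The covering radius of $L$ is at most $\rho$, so by (10) we may write $L=A\mathbb Z^d$ with $AA^T/4\le d^4I$. With $p=d^{-5}$, define
$$G(x)=(1-p)\frac{1_D(x)}{\#(L\cap(D+x))}+p\,S_2\Big(x-\frac{1-p}p\,b(x)\Big).$$
The weights $G(x-\alpha)$, $\alpha\in L$, have sum one and mean exactly $x$. By (3),
$$V(x)\le\big(\sigma^2+O(d^{-8})+pd^4+|b(x)|^2/p\big)I=(\sigma^2+O(1/d))I .$$

Integration over a fundamental cell shows that $G$ is a density with mean zero whose covariance obeys the same bound. Thus $F=G$ gives a centred lattice scheme with $M\le2(\sigma^2+O(1/d))I$.

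Apply Lemma 4.1 with $\Lambda=L$ and $F'=F$. The new bins coincide with the old ones, so adding the two weights of each bin gives a lattice scheme of ZP type. Hence
$$\gamma_d^{\rm lat}\le d^{400/d}g_d+O(1/d)=\frac1{2\pi e}+O\Big(\frac{\log d}d\Big).\qquad∎$$

## References

[1] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

[2] K. Dziedziul and P. Paluszek, *Box-spline histograms for multivariate density estimation*, Appl. Math. (Warsaw) 37 (2010), 413–427.

[3] R. Erdahl, *A cone of inhomogeneous second-order polynomials*, Discrete Comput. Geom. 8 (1992), 387–416.

[4] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, Springer, Berlin, 1953.

[5] R. Kershner, *The number of circles covering a set*, Amer. J. Math. 61 (1939), 665–671.

[6] A. Kirac and P. P. Vaidyanathan, *Results on lattice vector quantization with dithering*, IEEE Trans. Circuits Systems II 43 (1996), 811–826.

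[7] O. Ordentlich, O. Regev and B. Weiss, *Bounds on the density of smooth lattice coverings*, arXiv:2311.04644 (2023).

[8] R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy and J. N. Wright, *A theory of nonsubtractive dither*, IEEE Trans. Signal Process. 48 (2000), 499–516.

[9] P. L. Zador, *Asymptotic quantization error of continuous signals and the quantization dimension*, IEEE Trans. Inform. Theory 28 (1982), 139–149.

[10] R. Zamir and M. Feder, *On lattice quantization noise*, IEEE Trans. Inform. Theory 42 (1996), 1152–1159.
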